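# A Short Proof of the Fast Rate in Stochastic First Price Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer in repeated first-price auctions has to learn both the value of the item and the distribution of the highest competing bid. Achddou, Cappé and Garivier showed that their algorithm UCBid1+ does so with regret $O(T^{1/3+\varepsilon})$, for every $\varepsilon>0$, when the distribution function of that bid is strictly log-concave and sufficiently smooth. We give a short, self-contained proof of this theorem that uses only the inequalities of Doob and Hoeffding. The proof also removes the $\varepsilon$ and the smoothness assumptions: log-concavity is enough for the regret to be $O(T^{1/3})$.

## 1. Introduction

We study a buyer who takes part in a sequence of first-price auctions against stationary competitors, and who sees what an item is worth only when she wins it. In the worst case, her regret after $T$ rounds is at least of order $\sqrt T$. The main theorem of Achddou, Cappé and Garivier (2021a), henceforth ACG, is that a simple plug-in rule does much better on regular instances. This note gives a direct proof of that theorem.

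**Model.** In round $t$, the buyer chooses a bid $B_t\in[0,1]$ from her past observations, and the highest competing bid $M_t$ is then revealed. If $M_t\le B_t$, she pays $B_t$, and she receives and observes a value $V_t$. The sequences $(V_t)$ and $(M_t)$ are i.i.d., take values in $[0,1]$, and are independent of each other. The buyer knows neither the mean $v$ of $V_t$ nor the cumulative distribution function (CDF) $F$ of $M_t$.

The utility of a bid $b$ is $U(b)=(v-b)F(b)$. Let $b^*$ maximize $U$ on $[0,1]$, and set $U^*=U(b^*)$. The regret is
$$
R_T=\sum_{t=1}^T\mathbb E[r(B_t)],\qquad\text{where } r(b)=U^*-U(b).
$$

**Related Works.** Learning an unknown value while bidding was studied for second-price auctions by Weed et al. (2016) and Achddou et al. (2021b). For first-price auctions, Han et al. (2020) and Cesa-Bianchi et al. (2024) obtain worst-case rates under several feedback models.

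The theorem considered here closes Section 4 of ACG, and we know of no proof other than theirs. They first use the Dvoretzky–Kiefer–Wolfowitz inequality to bound the probability of winning from below. They deduce that the number of wins grows linearly, and obtain a first bound on $|B_t-b^*|$. A local Bernstein inequality, proved by discretization, then improves this bound one step at a time. Stopping the induction after finitely many steps produces the $\varepsilon$. The argument needs both upper and lower quadratic bounds on $r$.

The closest earlier result concerns posted prices. Huang et al. (2018) show that, under a monotone hazard rate, $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ samples suffice to find a $(1-\varepsilon)$-optimal price. They combine quadratic growth of the loss with the correlation between estimation errors at nearby prices, and ACG and this note follow the same principle. Their proof uses a case analysis for the growth and a union bound over pairs of samples for the errors. Their problem has no value to learn.

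The exponent $1/3$ is that of cube-root asymptotics (Kim and Pollard, 1990), usually derived by peeling (van der Vaart and Wellner, 1996, Section 3.2). We use instead the classical martingale property of the ratio of empirical to true probabilities (Shorack and Wellner, 1986). Groeneboom et al. (1999) use such martingales to locate an argmax in monotone density estimation.

**Contributions.** Three observations shorten the proof.

1. Comparing $b^*$ with the midpoint of $b$ and $b^*$ gives the quadratic growth of $r$, without derivatives (Lemma 1).
2. One second-moment bound controls the increments of the empirical CDF at all distances from $b^*$ (Lemma 2). This replaces localization, discretization and induction, and no upper quadratic bound on $r$ is needed.
3. An overestimate of $v$ has to be paid for only when $B_t>b^*$, and such rounds are won with probability at least $F(b^*)$. Hence no lower bound on the number of wins is needed.

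Sections 2 and 3 state the results. The appendix contains the complete proofs, which use no result of ACG.

## 2. Properties of the First-Price Utility

We work under the following condition.

**Assumption 1.** $F$ is log-concave on $[0,1]$, and $U^*>0$.

ACG assume that $F(b^*)>0$ and that $F$ is continuously differentiable and strictly log-concave. They also require a density $f$ bounded above and away from zero near $b^*$, and a bound on the derivative of $b+F(b)/f(b)$ just to the right of $b^*$.

These hypotheses imply Assumption 1. Indeed, $U^*\ge U(0)\ge0$ and $F(b^*)>0$ give $b^*\le v$. Since $F$ has a density, some $b\in[0,b^*)$ has $F(b)>0$, and so $U^*\ge U(b)>0$.

Write
$$
q=F(b^*),\qquad m=v-b^*,\qquad d(b)=F(b)-F(b^*).
$$
Under Assumption 1, $m$ and $q$ lie in $(0,1]$ and $U^*=mq$. Log-concavity is used only to show that a nearly optimal bid wins about as often as $b^*$.

**Lemma 1.** *Under Assumption 1, $|d(b)|\le 2\sqrt{r(b)/m}$ for every $b\in[0,1]$.*

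This implies the quadratic growth bound of ACG, which they adapted from Lemma 3.2 of Huang et al. (2018).

## 3. Unknown Bid Distribution

For $t\ge2$, let $N_t=\sum_{s<t}\mathbb 1\{M_s\le B_s\}$ be the number of past wins, and let $\hat V_t$ be the average of the $N_t$ observed values. Given a parameter $\gamma>0$, set
$$
\epsilon_t=\sqrt{\frac{\gamma\log(t-1)}{2N_t}},\qquad
\hat F_t(b)=\frac1{t-1}\sum_{s<t}\mathbb 1\{M_s\le b\}.
$$

**Algorithm 1 (UCBid1+, ACG).** *Bid $B_1=1$. For $t\ge2$, bid*
$$
B_t\in\operatorname*{arg\,max}_{b\in[0,1]}\ (\hat V_t+\epsilon_t-b)\,\hat F_t(b).
$$

The first round is always won, so $N_t\ge1$. ACG select the largest maximizer, but any rule based on the past will do. Their displayed definition of $\hat F_t$ has a strict inequality. We take the right-continuous version, for which the maximum is attained and which they use when they explain how to compute $B_t$.

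The comparison between a bid $b$ and $b^*$ depends mainly on the increment
$$
\hat d_t(b)=\hat F_t(b)-\hat F_t(b^*).
$$
The next lemma bounds its error relative to $|d(b)|+\delta$, for all $b$ at once.

**Lemma 2.** *For any CDF $F$, any $t\ge2$ and any $\delta\in(0,1/2]$,*
$$
\mathbb E\left[\sup_{b\in[0,1]}\left(\frac{\hat d_t(b)-d(b)}{|d(b)|+\delta}\right)^{2}\right]\le\frac{24}{(t-1)\,\delta}.
$$

With Lemma 1, this shows that not knowing $F$ costs $O\big(\delta^2+1/(t\delta)\big)$ in round $t$. Taking $\delta$ of order $t^{-1/3}$ gives the rate.

**Theorem 3.** *Under Assumption 1, for every $\gamma\ge5/3$ and every $T\ge1$, the regret of UCBid1+ satisfies*
$$
R_T\le\frac{4420\,T^{1/3}+60\,\gamma\,(1+\log T)\log T}{U^*}.
$$

In particular, under the hypotheses of ACG and for $\gamma>2$, we have $R_T=O(T^{1/3+\varepsilon})$ for every $\varepsilon>0$, which is their theorem. The bound depends on the instance only through $U^*$. We have not optimized the numerical constants.

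## References

J. Achddou, O. Cappé and A. Garivier (2021a). Fast rate learning in stochastic first price bidding. *ACML*, PMLR 157. arXiv:2107.01835.

J. Achddou, O. Cappé and A. Garivier (2021b). Efficient algorithms for stochastic repeated second-price auctions. *ALT*. arXiv:2011.05072.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi (2024). The role of transparency in repeated first-price auctions with unknown valuations. *STOC*. arXiv:2307.09478.

J. L. Doob (1953). *Stochastic Processes*. Wiley.

P. Groeneboom, G. Hooghiemstra and H. P. Lopuhaä (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Annals of Statistics* 27, 1316–1347.

Y. Han, Z. Zhou and T. Weissman (2020). Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

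Z. Huang, Y. Mansour and T. Roughgarden (2018). Making the most of your samples. *SIAM Journal on Computing* 47. arXiv:1407.2479.

J. Kim and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

G. R. Shorack and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

J. Weed, V. Perchet and P. Rigollet (2016). Online learning in repeated auctions. *COLT*.

---

# Supplementary Material

**Outline.** Appendices A, B and C prove Lemma 1, Lemma 2 and Theorem 3 respectively. We use two classical results.

- *Doob (1953).* A square-integrable martingale $X_1,\dots,X_k$ satisfies $\mathbb E[\max_j X_j^2]\le4\,\mathbb E[X_k^2]$.
- *Hoeffding (1963).* For $x\ge0$, the average of $k$ i.i.d. variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2kx^2}$.

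## Appendix A. Properties of the Utility

**Proof of Lemma 1.** Let $\bar b=(b+b^*)/2$. Log-concavity gives $F(\bar b)\ge\sqrt{qF(b)}$, and therefore
$$
mq\ge(v-\bar b)\sqrt{qF(b)}.
$$
This follows from $U^*\ge U(\bar b)$ if $\bar b\le v$, and it is trivial otherwise. Multiplying by $2\sqrt{F(b)/q}$ and using $2(v-\bar b)=m+(v-b)$, we get $2m\sqrt{qF(b)}\ge mF(b)+U(b)$. Hence
$$
r(b)=mq-U(b)\ \ge\ m\big(\sqrt{F(b)}-\sqrt q\big)^2\ \ge\ \frac m4\,d(b)^2,
$$
where the last step uses $\sqrt{F(b)}+\sqrt q\le2$. ∎

## Appendix B. Increments of the Empirical CDF

**Proof of Lemma 2.** Let $n=t-1$, let $P$ be the law of $M_1$, and let $\hat P$ be the empirical measure of $M_1,\dots,M_n$.

Consider Borel sets $A_1\supseteq\dots\supseteq A_k$ with $P(A_k)\ge a>0$. Given which samples lie in each of $A_1,\dots,A_j$, a sample in $A_j$ lies in $A_{j+1}$ with probability $P(A_{j+1})/P(A_j)$, and a sample outside $A_j$ never does. Thus $\hat P(A_j)/P(A_j)-1$ is a martingale in $j$. Since $n\hat P(A_k)$ is binomial, Doob's inequality gives
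$$
\mathbb E\left[\max_{j}\Big(\frac{\hat P(A_j)}{P(A_j)}-1\Big)^2\right]\le\frac{4(1-a)}{na}.\tag{1}
$$

Let $I_b=(\min(b,b^*),\max(b,b^*)]$. Then $P(I_b)=|d(b)|$, and
$$
|\hat d_t(b)-d(b)|=|\hat P(I_b)-P(I_b)|=|\hat P(I_b^c)-P(I_b^c)|.
$$
Take finitely many bids on one side of $b^*$, so that the sets $I_b$ are nested. Split these bids into two groups.

- For those with $|d(b)|>\delta$, the ratio in the lemma is at most $|\hat P(I_b)/P(I_b)-1|$ in absolute value. By (1) with $a=\delta$, its largest square has expectation at most $4/(n\delta)$.
- For those with $|d(b)|\le\delta$, the ratio is at most $|\hat P(I_b^c)/P(I_b^c)-1|/\delta$ in absolute value. By (1) with $a=1-\delta\ge1/2$, its largest square has expectation at most $8/(n\delta)$.

Adding over both groups and both sides of $b^*$ gives the bound $24/(n\delta)$ for any finite set of bids. Monotone convergence extends it to all rational bids, and right-continuity in $b$ extends it to $[0,1]$. ∎

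## Appendix C. Upper Bound on the Regret of UCBid1+

**Proof of Theorem 3.** Since $v-1\le U\le v$, we have $0\le r\le1$. Expanding the definition of $r$ gives
$$
r(b)=(b-b^*)\,q-(v-b)\,d(b).\tag{2}
$$

*Step 1: one round.* Fix $t\ge2$, let $n=t-1$ and $\delta=n^{-1/3}/2$, and define
$$
\eta_t=2\epsilon_t\,\mathbb 1\{B_t>b^*\},\qquad
Y=\sup_{b\in[0,1]}\frac{|\hat d_t(b)-d(b)|}{|d(b)|+\delta},\qquad
D=\Big|\frac{\hat F_t(b^*)}{q}-1\Big|.
$$
We claim that, on the event $\{|\hat V_t-v|\le\epsilon_t\}$,
$$
r(B_t)\le\frac{30}{m}\big(\eta_t^2+Y^2+D^2\big)+4\delta^2.\tag{3}
$$
Because $r\le1$, we may assume that $\eta_t\le1$. In the rest of this step, $r$, $d$ and $\hat d$ stand for $r(B_t)$, $d(B_t)$ and $\hat d_t(B_t)$.

Let $w=\hat V_t+\epsilon_t$, so that $0\le w-v\le2\epsilon_t$. The choice of $B_t$ ensures that $(w-B_t)\hat F_t(B_t)\ge(w-b^*)\hat F_t(b^*)$. Therefore
$$
(B_t-b^*)\hat F_t(b^*)\ \le\ (w-B_t)\,\hat d\ \le\ (v-B_t)\,\hat d+\eta_t|\hat d|,
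$$
where the second inequality uses that $\hat d\le0$ when $B_t\le b^*$. Combining this with (2), and then using $\eta_t\le1$ and $|v-B_t|\le1$, we obtain
$$
\begin{aligned}
r&\le\eta_t|\hat d|+(v-B_t)(\hat d-d)+(B_t-b^*)\big(q-\hat F_t(b^*)\big)\\
&\le\eta_t|d|+2Y\big(|d|+\delta\big)+q\,|B_t-b^*|\,D.
\end{aligned}
$$
Lemma 1 gives $|d|\le2\sqrt{r/m}$. Since $r\le\sqrt{r/m}$, identity (2) then gives $q|B_t-b^*|\le r+|d|\le3\sqrt{r/m}$. It follows that
$$
r\ \le\ (2\eta_t+4Y+3D)\sqrt{r/m}+2\delta Y\ \le\ \frac r2+\frac{(2\eta_t+4Y+3D)^2}{2m}+2\delta Y.
$$
By Cauchy–Schwarz, $(2\eta_t+4Y+3D)^2\le29(\eta_t^2+Y^2+D^2)$. Together with $4\delta Y\le Y^2+4\delta^2$ and $m\le1$, this proves (3).

*Step 2: expectations.* Each $V_s$ is independent of $M_s$ and of the past. The law of the bids and observations is therefore unchanged if the values are read, one per win, from an i.i.d. sequence drawn in advance. Hoeffding's inequality and a union bound over the $n$ possible values of $N_t$ give
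$$
\mathbb P\big(|\hat V_t-v|>\epsilon_t\big)\le2n^{1-\gamma}\le2n^{-2/3}.
$$
Lemma 2 gives $\mathbb E[Y^2]\le48\,n^{-2/3}$, and the binomial variance gives $\mathbb E[D^2]\le1/(nq)$. We apply (3) when $|\hat V_t-v|\le\epsilon_t$ and the bound $r\le1$ otherwise. Since $4\delta^2=n^{-2/3}$ and $U^*=mq\le m\le1$,
$$
\mathbb E[r(B_t)]\ \le\ \frac{30}{m}\Big(\mathbb E[\eta_t^2]+\frac{48}{n^{2/3}}+\frac1{nq}\Big)+\frac3{n^{2/3}}\ \le\ \frac{30}{m}\,\mathbb E[\eta_t^2]+\frac{1473}{U^*\,n^{2/3}}.\tag{4}
$$

*Step 3: summation.* It remains to sum $\mathbb E[\eta_t^2]$. We do so by counting wins, as ACG do when $F$ is known. Given the past, round $t$ is won with probability $F(B_t)\ge q\,\mathbb 1\{B_t>b^*\}$. Moreover, $N_t$ is determined by the past and increases by one at each win. Hence
$$
\sum_{t=2}^T\mathbb E[\eta_t^2]
\ \le\ \frac{2\gamma\log T}{q}\;\mathbb E\left[\sum_{t=2}^T\frac{\mathbb 1\{M_t\le B_t\}}{N_t}\right]
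\ \le\ \frac{2\gamma\log T}{q}\,(1+\log T).
$$
The first round costs at most $1$, and $\sum_{n=1}^{T-1}n^{-2/3}\le3T^{1/3}$. Summing (4) over $t=2,\dots,T$ therefore yields
$$
R_T\le1+\frac{4419\,T^{1/3}+60\,\gamma\,(1+\log T)\log T}{U^*}.
$$
Since $1\le T^{1/3}/U^*$, the theorem follows. ∎
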